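# A Short Complexity Proof for an Interior Point Algorithm with a Trigonometric Kernel Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fathi-Hafshejani and Peyghami gave iteration bounds for a primal-dual interior point algorithm for linear optimization based on a trigonometric kernel function with a parameter $p\ge1$. We give a short, self-contained proof of these bounds, for the same algorithm and the same default step size. One concave auxiliary function supplies every required property of the kernel, and one tangent line justifies the step size. From a strictly feasible, approximately centered point, the large-update method needs $O(\sqrt n\log n\log\frac n\varepsilon)$ iterations when $p=\Theta(\log n)$, and the small-update method needs $O(\sqrt n\log\frac n\varepsilon)$ iterations when $p=O(1)$.

*2010 Mathematics Subject Classification.* 90C51, 90C05.

*Keywords.* Kernel function, linear optimization, primal-dual interior point methods, iteration complexity.

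## 1. Introduction

We consider the Linear Optimization (LO) problem

$$(P)\qquad \min\{c^Tx:\ Ax=b,\ x\ge0\}$$

together with its dual

$$(D)\qquad \max\{b^Ty:\ A^Ty+s=c,\ s\ge0\},$$

where $A\in\mathbb R^{m\times n}$ has full row rank.

The modern theory of Interior Point Methods (IPMs) began with Karmarkar [5]. Peng, Roos and Terlaky [8] used self-regular kernel functions to lower the iteration bound of large-update methods from $O(n\log\frac n\varepsilon)$ to $O(\sqrt n\log n\log\frac n\varepsilon)$. Bai, El Ghami and Roos [2] then developed a simpler scheme of analysis for the class of eligible kernel functions. For further kernels and extensions, see [1, 3, 6].

Fathi-Hafshejani and Peyghami [4] studied the kernel function

$$\psi(t)=\frac{t^2-1}2-\int_1^t w(u)\,du,\qquad w(t)=e^{5p\tan h(t)},\qquad h(t)=\frac{1-t}{2+4t}\pi,\qquad p\ge1. \tag{1}$$

Their large-update bound is

$$O\Big(\sqrt n\,p\Big(1+\Big(\frac{\log n}{5p}\Big)^2\Big)\log\frac n\varepsilon\Big). \tag{2}$$

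Their small-update bound is $O(p\sqrt n\log\frac n\varepsilon)$, under the hypothesis that the proximity function is $O(1)$ after each update of the barrier parameter. We prove both statements for every $p\ge1$. We also verify that hypothesis when $p$ and the proximity threshold are bounded.

The proof in [4] follows the scheme of [2], which is the simplest earlier route known to us. Our proof replaces its two laborious parts.

* **The kernel.** In [4], the conditions on $\psi$ are checked one at a time. This takes the third derivative, a case analysis over four intervals, and a trigonometric inequality from [3]. We observe instead that $(2+4t)\cos h(t)$ is concave. It follows that $-w'/w$ is decreasing and comparable to $p/t^2$, and no trigonometry is needed afterwards.
* **The step size.** The decrease of the proximity function is quoted in [4] from [2, Lemma 4.5], the end of a chain of lemmas. That chain bounds the second derivative of a majorant, derives an implicit condition on the step, solves its worst case, compares the solution with the default step, and applies an auxiliary lemma on convex functions. We obtain the same inequality from one tangent line to $\psi'$ and Taylor's theorem.

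The remaining ideas are not ours. The algorithmic framework, the use of exponential convexity, and counting iterations through a power of the proximity function go back to [8]. The default step size and the use of $\psi''(1)$ for small updates come from [2]. Applying Taylor's theorem on a region where the gradient stays controlled is familiar from gradient descent under generalized smoothness; see [7]. No result of these papers is used without proof.

Section 2 states the algorithm. Section 3 treats the kernel function, Section 4 the step size, and Section 5 the iteration bounds. Section 6 concludes.

Products, quotients and square roots of vectors are taken componentwise. We write $\|\cdot\|$ for the Euclidean norm and $\mathbf e$ for the all-one vector. Logarithms are natural, and implied constants never depend on $n$, $p$ or $\varepsilon$.

## 2. Preliminaries

Let $(x,y,s)$ be strictly feasible, that is, feasible with $x,s>0$. For $\mu>0$, put

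$$v=\sqrt{\frac{xs}\mu},\qquad \Psi(v)=\sum_{i=1}^n\psi(v_i),\qquad \sigma=\|\nabla\Psi(v)\|.$$

The search direction solves

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=-\mu v\nabla\Psi(v). \tag{3}$$

This system has a unique solution because $A\,\mathrm{diag}(x/s)A^T$ is positive definite. Set $d_x=v\Delta x/x$ and $d_s=v\Delta s/s$. The first two equations give $d_x^Td_s=\Delta x^T\Delta s/\mu=0$, so the third gives

$$d_x+d_s=-\nabla\Psi(v),\qquad \|d_x\|^2+\|d_s\|^2=\sigma^2. \tag{4}$$

On $(0,1]$, the function $\psi'(t)=t-w(t)$ increases from $-\infty$ to $0$. The default step size is

$$\tilde\alpha=\frac1{\psi''(r)},\qquad\text{where } r\in(0,1]\text{ solves }\psi'(r)=-2\sigma. \tag{5}$$

In the notation of [2, 4], $\sigma=2\delta$ and $r=\rho(2\delta)$, so (5) is exactly the step size of [4, (22)].

**Algorithm 1.** Primal-dual IPM for LO

> **Input:** $\tau\ge1$, $\varepsilon>0$, $\theta\in(0,1)$, and a strictly feasible $(x,y,s)$ with $\Psi(\sqrt{xs})\le\tau$.
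>
> Set $\mu:=1$. While $n\mu>\varepsilon$, perform the following *outer iteration*:
>
> 1. Set $\mu:=(1-\theta)\mu$ and recompute $v$.
> 2. While $\Psi(v)>\tau$, perform an *inner iteration*: solve (3), add $\tilde\alpha(\Delta x,\Delta y,\Delta s)$ to $(x,y,s)$, and recompute $v$.

The starting point $x=s=\mathbf e$ of [4] has $\Psi=0$. The iteration complexity is the total number of inner iterations.

## 3. The kernel function

Put $\lambda=-w'/w$. Then

$$w(1)=1,\qquad \psi(1)=\psi'(1)=0,\qquad \psi'(t)=t-w(t),\qquad \psi''(t)=1+\lambda(t)w(t).$$

**Lemma 3.1.** *The function $\lambda$ is decreasing, and*

$$\frac p{t^2}\le\lambda(t)\le\frac{12p}{t^2},\qquad t>0.$$

*Proof.* We have $h'=-6\pi/(2+4t)^2$, so $h$ decreases from $\pi/2$ to $-\pi/4$ on $[0,\infty)$. Let $q(t)=(2+4t)\cos h(t)$, which is positive for $t>0$. Differentiation gives

$$\lambda=\frac{30\pi p}{q^2},\qquad q'=4\cos h+\frac{6\pi}{2+4t}\sin h,\qquad q''=-(h')^2q<0.$$

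Thus $q'$ decreases from $3\pi$ to $2\sqrt2$. Since $q(0)=0$, the function $q$ is increasing and $2\sqrt2\,t\le q(t)\le3\pi t$. Finally, $30\pi/(3\pi)^2>1$ and $30\pi/8<12$. □

**Lemma 3.2.** *For all $t,t_1,t_2>0$:*

i) *$\psi'$ is concave, $\psi''(t)>1$, and $\psi''(1)\le13p$;*

ii) *$(t-1)^2\le2\psi(t)\le\psi'(t)^2$;*

iii) *$2\psi(\sqrt{t_1t_2})\le\psi(t_1)+\psi(t_2)$.*

*Proof.* By Lemma 3.1, both $\lambda$ and $w$ are positive and decreasing, and $\lambda(1)\le12p$. This gives (i).

Since $\psi''>1$, Taylor's theorem at $1$ gives the first inequality of (ii). At $t$ it gives the second:

$$0=\psi(1)\ge\psi(t)+\psi'(t)(1-t)+\tfrac12(1-t)^2\ge\psi(t)-\tfrac12\psi'(t)^2.$$

For (iii), the second derivative of $\xi\mapsto\psi(e^\xi)$ equals $t\big(2t+(t\lambda(t)-1)w(t)\big)$, where $t=e^\xi$. This is positive, because $t\lambda(t)\ge1$ for $t\le1$ and $w(t)\le1$ for $t\ge1$. Hence $\psi(e^\xi)$ is convex, and (iii) follows. □

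An update of $\mu$ multiplies $v$ by $\beta=1/\sqrt{1-\theta}$. The next lemma bounds its effect.

**Lemma 3.3.** *If $\Psi(v)\le\tau$, then*

$$\Psi(\beta v)\le\tau+\frac{\min\big\{(\sqrt{2\tau}+\sqrt n)^2,\ 13p(\sqrt{2\tau}+\theta\sqrt n)^2\big\}}{2(1-\theta)}.$$

*Proof.* For all $t>0$ we have $\psi'(t)\le t$ and, by concavity, $\psi'(t)\le\psi''(1)(t-1)$. Integrating over $[v_i,\beta v_i]$ and summing gives

$$\Psi(\beta v)-\Psi(v)\le\tfrac12\min\big\{\|\beta v\|^2,\ 13p\|\beta v-\mathbf e\|^2\big\}.$$

By Lemma 3.2(ii), $\|v-\mathbf e\|\le\sqrt{2\tau}$. Therefore $\|\beta v\|\le\beta(\sqrt{2\tau}+\sqrt n)$. Since $1-1/\beta\le\theta$, also $\|\beta v-\mathbf e\|\le\beta(\sqrt{2\tau}+\theta\sqrt n)$. □

## 4. An estimate for the step size

Let $v_+$ be the scaled vector after one inner iteration.

**Lemma 4.1.** *The step $\tilde\alpha$ preserves strict feasibility, and*

$$\Psi(v_+)\le\Psi(v)-\tfrac14\tilde\alpha\sigma^2.$$

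*Proof.* The concave function $\psi'$ lies below its tangent at $r$. So, for every $i$,

$$-\sigma\le\psi'(v_i)\le-2\sigma+\frac{v_i-r}{\tilde\alpha},\qquad\text{and hence}\qquad v_i-\tilde\alpha\sigma\ge r.$$

By (4), $\|d_x\|,\|d_s\|\le\sigma$. Thus the segments from $v$ to $v+\tilde\alpha d_x$ and to $v+\tilde\alpha d_s$ lie in $[r,\infty)^n$. In particular, the new vectors $\frac xv(v+\tilde\alpha d_x)$ and $\frac sv(v+\tilde\alpha d_s)$ are positive. The linear constraints are preserved by (3).

We have $v_+=\sqrt{(v+\tilde\alpha d_x)(v+\tilde\alpha d_s)}$, and $\psi''\le1/\tilde\alpha$ on $[r,\infty)$. Lemma 3.2(iii), Taylor's theorem and (4) now give

$$\begin{aligned}
2\Psi(v_+)&\le\Psi(v+\tilde\alpha d_x)+\Psi(v+\tilde\alpha d_s)\\
&\le2\Psi(v)+\tilde\alpha\nabla\Psi(v)^T(d_x+d_s)+\tfrac12\tilde\alpha\big(\|d_x\|^2+\|d_s\|^2\big)\\
&=2\Psi(v)-\tfrac12\tilde\alpha\sigma^2.\qquad\square
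\end{aligned}$$

For $z\ge1$, define

$$G(z)=\frac{(p+\log 3z)^2}p.$$

This function is increasing. So is $z/G(z)$, since its logarithmic derivative is $\frac1z\big(1-\frac2{p+\log3z}\big)$ and $p+\log3>2$.

**Lemma 4.2.** *If $\sigma\ge1$, then $1/\tilde\alpha\le37\sigma G(\sigma)$.*

*Proof.* By (5), $w(r)=r+2\sigma\le3\sigma$. The lower bound of Lemma 3.1 gives

$$\log3\sigma\ge\log w(r)=\int_r^1\lambda(t)\,dt\ge p\Big(\frac1r-1\Big),$$

that is, $p/r^2\le G(\sigma)$. The upper bound of Lemma 3.1 then gives

$$\frac1{\tilde\alpha}=1+\lambda(r)w(r)\le1+\frac{36p\sigma}{r^2}\le37\sigma G(\sigma).\qquad\square$$

## 5. Iteration complexity

Let $\Psi_0\ge1$ be an upper bound for $\Psi(v)$ immediately after each update of $\mu$. Every outer iteration starts with $\Psi(v)\le\tau$, so Lemma 3.3 provides such a bound.

**Theorem 5.1.** *For every $p\ge1$ and $\tau\ge1$, the number $L$ of inner iterations in an outer iteration satisfies*

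$$L\le296\sqrt{\Psi_0}\;G\big(\sqrt{\Psi_0}\big)=O\Big(p\Big(1+\Big(\frac{\log\Psi_0}{5p}\Big)^2\Big)\sqrt{\Psi_0}\Big). \tag{6}$$

*Proof.* Consider an inner iteration, and write $\Psi=\Psi(v)$ and $\Psi_+=\Psi(v_+)$. Then $1<\Psi\le\Psi_0$, since inner iterations decrease $\Psi$. Lemma 3.2(ii) gives $\sigma\ge\sqrt\Psi>1$. By Lemmas 4.1 and 4.2 and the monotonicity of $z/G(z)$ and $G(z)$,

$$\Psi-\Psi_+\ge\frac\sigma{148\,G(\sigma)}\ge\frac{\sqrt\Psi}{148\,G(\sqrt\Psi)}\ge\frac{\sqrt\Psi}{148\,G(\sqrt{\Psi_0})}.$$

Dividing by $\sqrt\Psi+\sqrt{\Psi_+}\le2\sqrt\Psi$ shows that $\sqrt\Psi$ drops by at least $1/(296\,G(\sqrt{\Psi_0}))$. Since $\sqrt\Psi$ starts at most at $\sqrt{\Psi_0}$ and stays nonnegative, the inequality in (6) follows. The last expression in (6) follows from the definition of $G$. □

This is Theorem 5.2 of [4] with an explicit constant. The total bounds follow.

**Theorem 5.2.** *Let $n\ge2$, $0<\varepsilon\le1$, $p\ge1$ and $\tau\ge1$, and let $\theta$ be bounded away from $1$. Algorithm 1 returns a strictly feasible point with $n\mu\le\varepsilon$ and $x^Ts\le(1+\sqrt{2\tau/n})^2\varepsilon$. Its iteration complexity is bounded as follows.*

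i) *If $\tau=O(n)$ and $\theta=\Theta(1)$, then (2) holds. For $p=\Theta(\log n)$, this is $O(\sqrt n\log n\log\frac n\varepsilon)$.*

ii) *If $\theta=\Theta(1/\sqrt n)$ and $\Psi_0=O(1)$, the bound is $O(p\sqrt n\log\frac n\varepsilon)$.*

iii) *If $\theta=\Theta(1/\sqrt n)$, $\tau=O(1)$ and $p=O(1)$, the bound is $O(\sqrt n\log\frac n\varepsilon)$, with no assumption on $\Psi_0$.*

*Proof.* After $k$ outer iterations, $n\mu\le ne^{-k\theta}$. Hence there are at most $\lceil\theta^{-1}\log\frac n\varepsilon\rceil$ outer iterations, each bounded by (6). At termination, Lemma 3.2(ii) gives $x^Ts=\mu\|v\|^2\le\mu(\sqrt n+\sqrt{2\tau})^2$.

In case (i), the first term of the minimum in Lemma 3.3 allows $\Psi_0=O(n)$, uniformly in $p$. Then (6) gives (2). In case (ii), (6) gives $L=O(p)$. In case (iii), the second term of the minimum allows $\Psi_0=O(1)$, so (ii) applies. □

Part (i) is the bound (37) of [4], and part (ii) is Theorem 5.3 of [4] under the hypothesis stated there.

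## 6. Conclusion

We have proved the large- and small-update bounds of [4] directly from the definition of the algorithm. The formula for $w$ enters only through $w(1)=1$ and Lemma 3.1. The same proof, with the same constants, therefore covers every positive $C^1$ function $w$ with $w(1)=1$ for which $-w'/w$ is decreasing and lies between $p/t^2$ and $12p/t^2$, where $p\ge1$. One example is $w(t)=e^{p(1/t-1)}$, whose case $p=1$ appears in [2].
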